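# Posterior Drift: Adaptation Is Free, Up to a Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing how informative each data source is in nonparametric classification under posterior drift. In the model of Cai and Wei (2021), the best known adaptive guarantees lose a logarithmic factor, even with one source. We remove this factor whenever $\alpha\beta<d$, where $\alpha$ is the margin exponent, $\beta$ the smoothness and $d$ the dimension. We also show that it cannot be removed in general at the boundary $\alpha\beta=d$. We then let the number of sources grow polynomially, with an unknown subset of them informative. For relative signal exponents above $1/2$, we find the minimax rate up to constants. It has three regimes: the sources can be sorted out for free, further informative sources stop helping, or pooling everything is optimal. One classifier, which is given none of the model parameters, attains all of these rates.

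## 1 Introduction

Classification under posterior drift involves a target pair $(X,Y)\sim Q$ and labeled samples from sources $P_1,\dots,P_m$. The sources have the same Bayes classifier as the target, but their labels may be far more or far less reliable. The goal is a classifier with small risk under $Q$.

Cai and Wei (2021) found the minimax rate for a fixed number of sources of known reliability. They also gave an adaptive classifier, whose guarantee divides every sample size by a logarithm. This leaves two questions. Is the logarithm necessary? And what does adaptation cost when there are many sources, most of which may be useless?

The difficulty is that target risk cannot be validated on source data. A source may be very confident where the target is nearly indifferent, so a classifier that looks better on the source can be worse on the target.

We show that the logarithm is unnecessary throughout the range $\alpha\beta<d$, and that this condition cannot be dropped. With many sources, a new term enters the rate. It measures whether a single source has enough data near the decision boundary to be recognized as useful, and it does not depend on the dimension or the smoothness.

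## 2 Literature review

With target data alone, the minimax excess risk is $n^{-\beta(1+\alpha)/(d+2\beta)}$ (Audibert and Tsybakov, 2007). Adaptation can then be carried out by aggregating classifiers on held-out data (Lecué, 2007), which requires target labels.

The closest work is that of Cai and Wei (2021), whose model we use. Liu, Li and Shang (2020) give a faster adaptive method for it. Reeve, Cannings and Samworth (2021) allow more general relations between source and target, and Auddy, Cai and Chakraborty (2024) add privacy constraints. To our knowledge, all adaptive guarantees in this line carry logarithmic factors.

Limits of adaptation with many sources are known in other models. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove impossibility results for a fixed VC class, and Chakraborty and Maity (2026) study parameter estimation. In our setting the complexity of the decision boundary grows with the sample size, and this allows free adaptation among very many sources.

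Our proofs borrow several ideas. Predicting at the finest significant scale follows Lepski (1991) and Cai and Wei (2021). Penalizing a set of cells by the size of its dyadic tree comes from tree-structured estimation (Donoho, 1997; Scott and Nowak, 2006). Our weight update is a variant of the promotion step of Winnow (Littlestone, 1988). The lower bound combines Assouad's method with a random choice of informative sources, as in Hanneke and Kpotufe (2022).

## 3 Problem statement

*Notation.* Features lie in $[0,1)^d$, distances are in the sup norm, and labels are $\pm1$. We write $[m]=\{1,\dots,m\}$. Constants hidden by $\lesssim$ and $\asymp$ depend only on $d$ and on the exponents and constants in the assumptions.

We observe independent samples of sizes $n_0\ge0$ from $P_0=Q$ and $n_j\ge1$ from $P_j$, $j\in[m]$. Let $N=\sum_jn_j$, $\eta_j(x)=\mathbb E_{P_j}[Y\mid X=x]$ and $\eta=\eta_0$. The excess risk of a classifier $f$ is
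$$\mathcal E(f)=\int|\eta|\,\mathbf 1\{f\eta<0\}\,dQ_X .$$

Fix $\alpha>0$ and $\beta\in(0,1]$ with $\alpha\beta\le d$, and constants $\mu,C_H,C_M\ge1$. We assume the following throughout.

1. **Strong density.** All feature distributions have densities that lie in $[1/\mu,\mu]$ on a common unknown set $\Omega$ and vanish elsewhere. Also $\operatorname{vol}(\Omega\cap\operatorname{ball}(x,r))\ge r^d/\mu$ for $x\in\Omega$ and $r\le1$.
2. **Smoothness.** $|\eta(x)-\eta(x')|\le C_H\|x-x'\|^\beta$ on $\Omega$.
3. **Margin.** $Q_X(|\eta|\le u)\le C_Mu^\alpha$ for all $u>0$. The set $\{\eta=0\}$ is included here.
4. **Common Bayes classifier.** $\eta_j\eta\ge0$ on $\Omega$ for all $j$.

The source regression functions need not be smooth. Fix $\kappa\in(0,1]$. Following Cai and Wei, source $j$ has *relative signal exponent* $\gamma>0$ if $|\eta_j|\ge\kappa|\eta|^\gamma$ on $\Omega$. Our lower bounds assume that $\mu$ and $C_M$ exceed constants depending only on $d$ and $\beta$.

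## 4 Pooled signal strength

Our upper bounds depend on the sources only through the signal obtained by merging some of them. A *pool* is either $\{0\}$ or a nonempty subset of $[m]$. Write $N_J=\sum_{j\in J}n_j$.

**Definition 1 (Pooled Signal Strength).** A pool $J$ with $N_J>0$ has *strength* $(\nu,\gamma)$, where $\nu,\gamma>0$, if
$$\sum_{j\in J}n_j|\eta_j(x)|\ge\sqrt{\nu N_J}\,|\eta(x)|^\gamma\qquad\text{for all }x\in\Omega .$$

The number $\nu$ acts as an effective sample size.

**Example 1.** The target sample has strength $(n_0,1)$. A source with exponent $\gamma_j$ has strength $(\kappa^2n_j,\gamma_j)$.

**Example 2.** Suppose every source has $n$ observations and $s$ sources have exponent $\gamma$. The pool of those $s$ sources has strength $(\kappa^2sn,\gamma)$. The pool $[m]$ has strength $(\kappa^2s^2n/m,\gamma)$.

### 4.1 A model class with many sources

Let $\Pi(n_0,n,m,s,\gamma)$ be the set of problems in which $n_1=\dots=n_m=n$ and at least $s\ge1$ sources have exponent $\gamma$. The learner is not told which ones. With $\omega=\beta/(d+2\beta\gamma)$, define
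$$t_0=n_0^{-\frac{\beta}{d+2\beta}},\qquad t_{\rm or}=(sn)^{-\omega},\qquad t_{\rm pool}=\Big(\frac{s^2n}{m}\Big)^{-\omega},\qquad t_{\rm id}=\Big(\frac{\log(em/s)}{n}\Big)^{\frac1{\alpha+2\gamma}},$$
where $t_0=\infty$ if $n_0=0$.

The first three are the smallest values of $|\eta|$ that can be resolved by the target sample, by an oracle that knows the informative sources, and by the full pool. To interpret the fourth, note that a source has about $nt^\alpha$ observations with $|\eta|\approx t$, each with signal $t^\gamma$. It stands out from the useless sources once $nt^{\alpha+2\gamma}$ exceeds $\log(em/s)$.

## 5 Upper and lower bounds

### 5.1 Minimax lower bound

The first result applies even to learners that know every parameter of the class. Put
$$\Lambda=n\,t_{\rm pool}^{\alpha+2\gamma},\qquad t_{\rm low}=\min\Big\{1,\ \Big(\frac{\log(1+\Lambda)}{n}\Big)^{\frac1{\alpha+2\gamma}}\Big\}.$$

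**Theorem 1 (Minimax Lower Bound).** For all $n_0,n,m,s$ and $\gamma>0$,
$$\inf_{\hat f}\ \sup_{\Pi(n_0,n,m,s,\gamma)}\mathbb E\,\mathcal E(\hat f)\ \gtrsim\ \min\{t_0,\max(t_{\rm or},t_{\rm low})\}^{1+\alpha}.$$

In the construction (Appendix A.1), the useless sources are perfect away from the decision boundary. Their accuracy on easy points therefore reveals nothing.

### 5.2 An adaptive classifier

A *cell* is a half-open dyadic subcube of $[0,1)^d$ whose side $r$ satisfies $r^d\ge1/N$. For a cell $A$, let $3A$ and $5A$ be the concentric half-open cubes of sides $3r$ and $5r$. Call $A$ *active* if $3A$ contains an observed feature vector. A *layer* is a class of cells of one side whose integer coordinates agree modulo 5. Within a layer, the windows $5A$ are disjoint.

Define a prior $\pi$ on pools. It puts mass $1/3$ on $\{0\}$ and $1/3$ on $[m]$. It spreads the last third by choosing a size uniformly from $[m]$, then a uniform subset of that size. Let $\ell_J=1+\log(1/\pi(J))$. Then
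$$\ell_{\{0\}},\ \ell_{[m]}\le3,\qquad \ell_J\lesssim|J|\log(em/|J|).$$

The classifier $\hat f_{\rm ad}$ is built in four steps.

**Step 1: vote.** Let $z_J(A)$ be the sum of the labels from pool $J$ in $5A$, divided by the square root of their number. Set it to zero if there are none. At *level* $k\in\{8,16,32,\dots\}$, pool $J$ *votes* $\sigma\in\{\pm1\}$ on $A$ if $\sigma z_J(A)\ge\sqrt{8k}$.

**Step 2: score.** For each layer and level $k$, start with weights $w=\pi$ and visit the active cells in a fixed order. At cell $A$, let $\bar w$ be the normalized weights.

- Give $A$ the *mark* $(\sigma,k)$ if the pools voting $\sigma$ have $(\pi+\bar w)$-mass at least $e^{-k}$.
- If $A$ receives neither mark, multiply the weight of every pool that voted by $e^{k/2}$.

The *score* $K_\sigma(A)$ is the largest $k$ for which $A$ has the mark $(\sigma,k)$, or zero if there is none.

**Step 3: confirm.** Fix a layer and let $D=2^d+d+3$. For a cell $B$ and a nonempty set $V$ of layer cells inside $B$, let $T(V,B)$ be the tree of all cells inside $B$ that contain a member of $V$. Call $B$ *$\sigma$-live* for the layer if some such $V$ satisfies
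$$\sum_{A\in V}K_\sigma(A)\ge D\,|T(V,B)| .$$
A cell $A$ is *$\sigma$-confirmed* if $K_\sigma(A)>K_{-\sigma}(A)$ and every cell containing $A$ is $\sigma$-live for the layer of $A$.

**Step 4: predict.** At $x$, output the sign of the smallest confirmed cell containing $x$, or $+1$ if there is none.

Step 3 removes the logarithm. An isolated cell must pay for its whole path to the root, which costs about $\log N$. When $\alpha\beta<d$, however, smoothness and the margin condition force the difficult cells to cluster, so they share their paths at constant cost per cell. Step 2 similarly shares the cost of finding a good pool among all the cells.

Liveness is computed by the usual bottom-up pruning recursion. For fixed $d$, the whole construction takes $O(m2^mN\log N)$ arithmetic operations.

### 5.3 Upper bound

The classifier competes with every pool at once. The proof is in Appendix A.2.

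**Theorem 2 (Oracle Inequality).** Suppose pool $J$ has strength $(\nu,\gamma)$, and let $\omega=\beta/(d+2\beta\gamma)$.

(i) If $\alpha\beta<d$, then $\ \mathbb E\,\mathcal E(\hat f_{\rm ad})\lesssim(\ell_J/\nu)^{\omega(1+\alpha)}$.

(ii) If $\alpha\beta<d$ and $\gamma>1/2$, then $\ \mathbb E\,\mathcal E(\hat f_{\rm ad})\lesssim\nu^{-\omega(1+\alpha)}+(\ell_J/\nu)^{\frac{1+\alpha}{\alpha+2\gamma}}$.

(iii) If $\alpha\beta=d$, then $\ \mathbb E\,\mathcal E(\hat f_{\rm ad})\lesssim((\ell_J+\log N)/\nu)^{\omega(1+\alpha)}$.

Apply (i) to $\{0\}$ and $[m]$, and (ii) to a pool of $s$ informative sources. Examples 1 and 2 then give the following.

**Theorem 3 (Upper Bound with Many Sources).** If $\alpha\beta<d$ and $\gamma>1/2$, then for all $n_0,n,m,s$,
$$\sup_{\Pi(n_0,n,m,s,\gamma)}\mathbb E\,\mathcal E(\hat f_{\rm ad})\ \lesssim\ t_*^{1+\alpha},\qquad t_*=\min\{t_0,\ t_{\rm pool},\ \max(t_{\rm or},t_{\rm id})\}.$$

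## 6 Conditions for free adaptation

### 6.1 A fixed number of sources

Suppose source $j$ has exponent $\gamma_j$, and put $\gamma_0=1$. For fixed $m$, Cai and Wei (2021) show that the minimax risk with known parameters is of order $\min_jn_j^{-\beta(1+\alpha)/(d+2\beta\gamma_j)}$. Their adaptive bound replaces each $n_j$ by $n_j/\log N$. Applying Theorem 2(i) to the singleton pools removes this loss.

**Theorem 4 (No Logarithm Is Needed).** Let $\alpha\beta<d$ and fix $m$. For all exponents $\gamma_j>0$ and all sample sizes,
$$\mathbb E\,\mathcal E(\hat f_{\rm ad})\le C\min_{0\le j\le m}n_j^{-\frac{\beta(1+\alpha)}{d+2\beta\gamma_j}},$$
where $C$ does not depend on the sample sizes.

When $\alpha\beta=d$, there are only boundedly many difficult cells at each scale, and there is nothing to share. The logarithm in Theorem 2(iii) can then be unavoidable (Appendix A.3).

**Theorem 5 (A Logarithm at the Boundary).** Let $\alpha\beta=d$ and $0<\gamma<\gamma'<1/2$. There is $\delta>0$ such that, for all large $n$, every learning rule $\hat f$ with
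$$\sup_{\Pi(0,n,1,1,\gamma')}\mathbb E\,\mathcal E(\hat f)\le n^{-\frac{\beta(1+\alpha)}{d+2\beta\gamma'}+\delta}$$
satisfies
$$\sup_{\Pi(0,n,1,1,\gamma)}\mathbb E\,\mathcal E(\hat f)\gtrsim\Big(\frac{\log n}{n}\Big)^{\frac{\beta(1+\alpha)}{d+2\beta\gamma}} .$$

### 6.2 A growing number of sources

**Corollary 6 (Exact Rate).** Let $\alpha\beta<d$, $\gamma>1/2$, $s\asymp n^a$ and $m\asymp n^b$, with $0\le a\le b$ fixed. For every $n_0$, the minimax risk over $\Pi(n_0,n,m,s,\gamma)$ is of order $t_*^{1+\alpha}$, and $\hat f_{\rm ad}$ attains it.

*Proof.* Since $t_{\rm or}\le t_{\rm pool}$, it suffices to show that $t_{\rm low}\gtrsim\min(t_{\rm pool},t_{\rm id})$. Here $\Lambda$ has the order of a power of $n$. If the power is nonpositive, then $\log(1+\Lambda)\asymp\Lambda$, so $t_{\rm low}\asymp t_{\rm pool}$. Otherwise $\log(1+\Lambda)\gtrsim\log(em/s)$, so $t_{\rm low}\gtrsim t_{\rm id}$. ∎

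For $a<b$ and $n_0=0$, the oracle rate $t_{\rm or}^{1+\alpha}$ is therefore attainable **if and only if**
$$a<\frac{d-\alpha\beta}{\beta(\alpha+2\gamma)} .$$
This threshold involves the number of informative sources, but not the number of useless ones.

**Example 3.** Take $d=2$, $\alpha=\beta=\gamma=1$, $n_0=0$, $m=n$ and $s\asymp n^a$. The oracle rate is $n^{-(1+a)/2}$.

| Range | Minimax risk | Regime |
|---|---|---|
| $0\le a<1/3$ | $n^{-(1+a)/2}$ | Adaptation is free |
| $1/3\le a<2/3$ | $(\log n/n)^{2/3}$ | More informative sources do not help |
| $2/3\le a\le1$ | $n^{-a}$ | Pooling everything is optimal |

## 7 Conclusions

For $\alpha\beta<d$ and any fixed number of sources, the minimax rate under posterior drift is attainable with no knowledge of the parameters and no logarithmic loss. The same classifier remains optimal with polynomially many sources when $\gamma>1/2$.

Several limitations remain. We do not determine the many-source rate for $\gamma\le1/2$, or whether the boundary logarithm is needed for $\gamma\ge1/2$. Outside polynomial scaling, Theorems 1 and 3 can differ by a power of $\log(em/s)$. Finally, the running time is exponential in $m$.

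## Appendix A: Proofs

### A.1 Proof of lower bound: Theorem 1

**Construction.** Let $h\le1$ be a power of two, and let $M$ be the largest $d$-th power of an integer with $Mh^d\le h^{\alpha\beta}$. Then $M\ge1$ and $Mh^d\asymp h^{\alpha\beta}$. The block $W=[0,M^{1/d}h)^d$ consists of $M$ grid cubes of side $h$. The *core* of each is the concentric cube of side $h/2$.

Let $\Omega$ be the union of the cores and $[0,1)^d\setminus W$, and let all features be uniform on $\Omega$. The density lies in $[1,2^d]$, and each core has mass $q\in[(h/2)^d,h^d]$.

Assumption 1 holds with $\mu=8^d$. For $r\le4h$, this is because every point of $\Omega$ lies in a cube of side $h/2$ contained in $\Omega$. For $r>4h$, the ball contains at least $(r/2h)^d$ whole grid cubes, each of which meets $\Omega$ in volume at least $(h/2)^d$.

Put $u=h^\beta/16$. For $\sigma\in\{\pm1\}^M$, define
$$\eta=\sigma_iu\ \text{ on core }i,\qquad \eta(x)=u+\tfrac12\operatorname{dist}(x,W)^\beta\ \text{ outside }W .$$
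Each core is at distance at least $h/4$ from the rest of $\Omega$, and $2u\le\frac12(h/4)^\beta$. Hence Assumption 2 holds with constant 1. The set $\{|\eta|\le v\}$ is empty for $v<u$. For $u\le v\le1$, its mass is at most
$$2^d\big(M^{1/d}h+(2v)^{1/\beta}\big)^d\le4^d\big(h^{\alpha\beta}+(2v)^{d/\beta}\big)\le2\cdot4^d\,16^{d/\beta}v^\alpha ,$$
which gives Assumption 3.

Every source has $\eta_j=1$ outside $W$. On core $i$, an *informative* source has $\eta_j=\sigma_i\varepsilon$, where $\varepsilon=u^\gamma$, and a *useless* source has $\eta_j=0$.

**Reduction to testing.** Let $\sigma$ be uniform, and write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Suppose that flipping any one coordinate of $\sigma$ changes the law of the data by at most $1/4$ in $\mathsf H^2$. The total variation is then at most $1/2$, so any rule errs at each point of each core with probability at least $1/4$. Its expected excess risk on the cores is at least
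$$uqM/4\asymp h^{\beta(1+\alpha)} .$$

Given $t\le\min(1,t_0)$, choose $h$ with $ct/2<h^\beta\le ct$, for a small constant $c$. Recall that $\mathsf H^2$ is subadditive over independent samples. The target sample contributes at most $2n_0qu^2\le2n_0h^{d+2\beta}\le1/8$. It remains to bound the contribution of the sources by $1/8$. Write $\theta^2=nh^{d+2\beta\gamma}$, so that $nq\varepsilon^2\le\theta^2$.

**The term $t_{\rm or}$.** Take $t=\min(t_0,t_{\rm or})$, and let exactly the first $s$ sources be informative. They contribute at most $2s\theta^2\le2c^{1/\omega}\le1/8$.

**The term $t_{\rm low}$.** Note that $t_{\rm low}\le t_{\rm pool}$. If $s>m/16$, then $t_{\rm pool}\lesssim t_{\rm or}$ and we are done. Otherwise take $t=\min(t_0,t_{\rm low})$, and make each source informative independently with probability $p=8s/m\le1/2$.

Let $L_\sigma$ be the likelihood ratio of an informative sample to a useless one, and let $\mathbb E_\circ$ denote expectation under the useless law. Then
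$$\mathbb E_\circ L_\sigma L_{\sigma'}=(1+q\varepsilon^2\langle\sigma,\sigma'\rangle)^n .$$
Given $\sigma$, the source samples are independent, each with density $1-p+pL_\sigma\ge1/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, one source therefore contributes at most
$$p^2\,\mathbb E_\circ(L_\sigma-L_{\sigma'})^2=2p^2\big[(1+q\varepsilon^2M)^n-(1+q\varepsilon^2(M-2))^n\big]\le4p^2\theta^2e^{\theta^2M}.$$

Let $y=nh^{\beta(\alpha+2\gamma)}$ and $c'=c^{\alpha+2\gamma}$. Then $\theta^2M\le y\le c'\log(1+\Lambda)$. Since $1/\omega\ge\alpha+2\gamma$ and $h^\beta\le t_{\rm pool}$,
$$\frac{s^2\theta^2}{m}=\Big(\frac{h^\beta}{t_{\rm pool}}\Big)^{1/\omega}\le\frac y\Lambda .$$
For $c'\le1/2$, we have $ye^y\le(e^{2y}-1)/2\le((1+\Lambda)^{2c'}-1)/2\le c'\Lambda$. So the $m$ sources contribute at most $256\,ye^y/\Lambda\le256c'$, which is at most $1/8$ for small $c$.

By the Chernoff bound, fewer than $s$ sources are informative with probability at most $e^{-3s}<1/20$. The excess risk on the cores never exceeds $uqM$. Discarding this event leaves a prior on $\Pi$ with Bayes risk at least $uqM/5$. ∎

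### A.2 Proof of upper bound: Theorem 2

Fix the pool $J$, and write $\ell=\ell_J$ and $u_r=8C_Hr^\beta$. If $A$ has side $r$, $x\in3A\cap\Omega$ and $|\eta(x)|\ge u_r$, then smoothness gives
$$\sigma\eta\ge|\eta(x)|/2\ \text{ on }5A\cap\Omega,\qquad\text{where }\sigma=\operatorname{sign}\eta(x).\tag{1}$$

**Lemma 1 (Counting).** The number of cells $A$ of side $r$ for which $3A$ meets $\{x\in\Omega:|\eta(x)|\le v\}$ is $\lesssim(v+r^\beta)^\alpha r^{-d}$.

*Proof.* For each such cell, take such a point $x$. The set $\Omega\cap\operatorname{ball}(x,r)$ lies in $5A$ and has $Q_X$-mass at least $r^d/\mu^2$. On it, $|\eta|\le v+C_Hr^\beta$. Each point lies in at most $5^d$ windows, so the margin condition gives the claim. ∎

**Lemma 2 (False Evidence).** Let $B$ be a cell with $\sigma\eta<0$ on $5B\cap\Omega$. Then $\mathbb P(K_\sigma(B)\ge k)\le2e^{-k}$. Moreover, for a layer whose side is $2^{-i}$ times that of $B$,
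$$\mathbb P(B\text{ is }\sigma\text{-live for the layer})\le2^{-(d+2)i}.$$

*Proof.* Let $A\subseteq B$ be a cell, so that $5A\subseteq5B$. Condition on all features and on the labels in the earlier windows of the layer of $A$. This fixes $\bar w$ at every level. The labels in $5A$ remain independent, with $\mathbb E[\sigma Y]\le0$ by Assumption 4.

By Hoeffding's inequality, each pool votes $\sigma$ at level $k$ with probability at most $e^{-4k}$. By Markov's inequality, the mark $(\sigma,k)$ has probability at most $2e^{-3k}$. Hence the conditional expectation of $e^{K_\sigma(A)}$ is at most $1+\sum_k2e^{-2k}\le2$. Taking $A=B$ gives the first claim.

Iterating along the layer gives $\mathbb E\exp\big(\sum_{A\in V}K_\sigma(A)\big)\le2^{|V|}$ for each fixed $V$. The tree $T(V,B)$ determines $V$, and it has $v\ge\max(i+1,|V|)$ nodes. There are at most $2^{2^dv}$ trees with $v$ nodes, since a tree is specified by listing the children of each node. A union bound gives
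$$\sum_{v>i}2^{2^dv}\,2^v\,e^{-Dv}\le\sum_{v>i}2^{-(d+2)v}\le2^{-(d+2)i}.\qquad∎$$

**Lemma 3 (True Evidence).** There is a constant $C_0$ with the following property. Let $A$ have side $r$, and let $x\in3A\cap\Omega$ satisfy $|\eta(x)|\ge v\ge u_r$. Suppose $G:=\nu r^dv^{2\gamma}\ge C_0k$. Then, with probability at least $1-3e^{-G/C_0}$, pool $J$ votes $\sigma=\operatorname{sign}\eta(x)$ on $A$ at level $k$ and, if $x\in A$, the cell is active.

*Proof.* Let $S$ and $Z$ be the sum and the number of the labels from $J$ in $5A$. By (1), Assumptions 1 and 4, and Definition 1,
$$a:=\mu^{-2}r^d\sqrt{\nu N_J}\,(v/2)^\gamma\ \le\ \mathbb E\,\sigma S\ \le\ \mathbb EZ\ \le\ \mu5^dN_Jr^d=:b .$$
Also $\operatorname{Var}S\le b$ and $b\ge a^2/b\asymp G$. The Bernstein and Chernoff inequalities give
$$\mathbb P(\sigma S<a/2)\le e^{-a^2/(11b)},\qquad\mathbb P(Z>2b)\le e^{-b/3}.$$
Outside these events, $\sigma z_J(A)\ge a/\sqrt{8b}\gtrsim\sqrt G$. If $x\in A$, then $\operatorname{ball}(x,r)\subseteq3A$, so $A$ is inactive with probability at most $e^{-N_Jr^d/\mu^2}$. All three exponents are $\gtrsim G$, so a large enough $C_0$ works. ∎

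For dyadic $h\le1$, define the *shell*
$$\mathcal X_h=\{x\in\Omega:u_h\le|\eta(x)|<2^\beta u_h\}.$$
The shells partition $\{x\in\Omega:\eta(x)\ne0\}$. By (1), $\eta$ has a constant sign $\sigma(A)$ on the window of any cell $A$ of side at most $h$ that meets $\mathcal X_h$.

**Lemma 4 (Low Scores).** Let $u=u_h$, $r\le h$ and $\nu r^du^{2\gamma}\ge C_0k$. Let $F$ be the set of cells $A$ of side $r$ that meet $\mathcal X_h$ and violate
$$K_{\sigma(A)}(A)\ge k>K_{-\sigma(A)}(A).$$
Then
$$r^d\,\mathbb E|F|\lesssim u^\alpha e^{-k/2}+\frac{r^d\ell}{k}\,\mathbf 1\{k<\ell\}.$$

*Proof.* By Lemma 1, $O(u^\alpha r^{-d})$ cells of side $r$ meet $\mathcal X_h$. By Lemmas 2 and 3, with probability at least $1-5e^{-k}$ such a cell is active, receives the vote $\sigma(A)$ from $J$, and has $K_{-\sigma(A)}(A)<k$. If it is nevertheless in $F$, it is a *miss*: an active cell on which $J$ votes but which gets no mark at level $k$.

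If $k\ge\ell$, then $\pi(J)\ge e^{-k}$ and there are no misses. Otherwise fix one of the at most $5^d$ layers of side $r$. Let $R$ count its misses, and let $U$ count its active cells on which $J$ does not vote.

There are at most $R+U$ updates. In each, the voting pools have $\bar w$-mass below $2e^{-k}$, so the total weight grows by a factor of at most $1+2e^{-k/2}$. Each miss multiplies the weight of $J$ by $e^{k/2}$. Thus
$$\pi(J)\,e^{Rk/2}\le(1+2e^{-k/2})^{R+U}.$$
Since $k\ge8$, this gives $R\le4\ell/k+Ue^{-k/2}$.

For an active cell, $3A$ meets $\Omega$ almost surely. Group these cells according to whether $\inf_{3A\cap\Omega}|\eta|$ lies in $[0,u)$ or in $[2^iu,2^{i+1}u)$ for some $i\ge0$. Lemmas 1 and 3 give
$$\mathbb EU\lesssim u^\alpha r^{-d}\Big(1+\sum_{i\ge0}2^{i\alpha}\exp(-2^{2\gamma i})\Big)\lesssim u^\alpha r^{-d}.\qquad∎$$

**Proof of Theorem 2.** Let $H$ be the smallest positive number that satisfies, in the respective cases,

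- (i) $\nu H^{d+2\beta\gamma}\ge\ell$;
- (ii) $\nu H^{d+2\beta\gamma}\ge1$ and $\nu H^{\beta(\alpha+2\gamma)}\ge\ell$;
- (iii) $\nu H^{d+2\beta\gamma}\ge\ell+\log N$.

We must show that $\mathbb E\,\mathcal E(\hat f_{\rm ad})\lesssim H^{\beta(1+\alpha)}$. Let $\rho_0$ be a large constant. By the margin condition, the shells with $h<\rho_0H$ together contribute $O(H^{\beta(1+\alpha)})$.

Fix a nonempty shell with $h=\rho H$ and $\rho\ge\rho_0$, and write $u=u_h$. For dyadic $r\in[H,h]$,
$$G_r:=\nu r^du^{2\gamma}\ge\rho^{2\beta\gamma}\,\nu H^{d+2\beta\gamma}\ge\rho^{2\beta\gamma}.$$
Definition 1, applied at a point of the shell, gives $\nu u^{2\gamma}\le N$. Hence $r^d\ge1/N$, and cells of side $r$ exist.

Let $k_r$ be the largest level with $C_0k_r\le G_r$. For large $\rho_0$ it exists, and $k_r\ge G_r/(2C_0)$. In cases (i) and (iii) it also satisfies $k_r\ge\ell$. Let $F_r$ be the set in Lemma 4 at this level. For a constant $c>0$, the expected $Q_X$-mass of its cells is $O(\Delta)$, where
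$$\Delta=u^\alpha\exp(-c\rho^{2\beta\gamma})+H^{\alpha\beta}\rho^{-2\beta\gamma}\,\mathbf 1\{\text{case (ii)}\}.$$
Here we used $r^d\ell/k_r\lesssim\ell/(\nu u^{2\gamma})\le H^{\alpha\beta}\rho^{-2\beta\gamma}$ in case (ii).

Let $x\in\mathcal X_h$, let $\sigma=\operatorname{sign}\eta(x)$, and let $A$ be the cell of side $h$ containing $x$. If $x$ is misclassified, then either a smaller cell containing $x$ is $(-\sigma)$-confirmed, or $A$ is not $\sigma$-confirmed.

*A smaller cell is wrongly confirmed.* If its side is $r\ge H$, it belongs to $F_r$. These $O(\log\rho)$ sides account for expected mass $O(\Delta\log\rho)$. If its side is $2^{-i}h<H$, then $A$ is $(-\sigma)$-live for its layer. By Lemma 2, the total probability over these sides is at most $\sum_{2^i>\rho}2^{-(d+2)i}\lesssim\rho^{-(d+2)}$. They account for expected mass $O(u^\alpha\rho^{-(d+2)})$.

*The cell $A$ is not $\sigma$-confirmed.* Write $k=k_h$. Cells in $F_h$ account for expected mass $O(\Delta)$. Any other such cell has $K_\sigma(A)\ge k$ and lies in a cell that is not $\sigma$-live. Fix a layer and a sign, and let $V$ be the set of these remaining cells.

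In case (iii), $k\ge D(1+\log_2N)$ for large $\rho_0$. A single cell of score at least $k$ then makes all its ancestors live, so $V$ is empty.

In cases (i) and (ii), assign each member of $V$ to the largest non-live cell containing it. These largest cells $B$ are disjoint, and the members $V_B$ assigned to $B$ satisfy $k|V_B|<D|T(V_B,B)|$. Summing over $B$ gives
$$k|V|\le D\cdot\#\{\text{cells containing a member of }V\}.$$
Let $g=\lfloor k/(2D)\rfloor$. The cells counted on the right that have side below $2^gh$ number at most $g|V|\le k|V|/(2D)$. Those of side $r\ge2^gh$ meet $\mathcal X_h$, so by Lemma 1 there are $O(r^{\alpha\beta-d})$ of them. Because $\alpha\beta<d$, these counts sum over dyadic $r$ to $O((2^gh)^{\alpha\beta-d})$. Therefore
$$h^d|V|\lesssim h^{\alpha\beta}\,2^{-(d-\alpha\beta)g}\lesssim\Delta,$$
after decreasing $c$ if necessary.

*Summing over shells.* On $\mathcal X_h$ we have $|\eta|\lesssim u\asymp(\rho H)^\beta$. The contribution of the shell to the expected excess risk is thus at most a constant times
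$$H^{\beta(1+\alpha)}\Big[\rho^{\beta(1+\alpha)}\big(e^{-c\rho^{2\beta\gamma}}\log\rho+\rho^{-(d+2)}\big)+\rho^{\beta(1-2\gamma)}\log\rho\cdot\mathbf 1\{\text{case (ii)}\}\Big].$$
We have $\beta(1+\alpha)\le d+1$, and $\gamma>1/2$ in case (ii). So the bracket has a bounded sum over the geometric sequence of values of $\rho$. ∎

### A.3 Proof of the boundary case: Theorem 5

Let $\phi(v)=(d+\beta v/\gamma')/(d+2\beta v)$. This function is strictly increasing because $\gamma'<1/2$. Since $\alpha\beta=d$, we have $\phi(\gamma')=\beta(1+\alpha)/(d+2\beta\gamma')$. Put $\delta=(\phi(\gamma')-\phi(\gamma))/2>0$.

Use the construction of Appendix A.1, which now has $M=1$. Take the largest dyadic $h$ with $nh^{d+2\beta\gamma}\le(\delta/16)\log n$, and let $n$ be large. Consider two problems.

- **Problem $-$** is the construction with $\sigma_1=-1$ and one informative source. It belongs to $\Pi(0,n,1,1,\gamma)$.
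- **Problem $+$** has the informative source with $\sigma_1=+1$. Its target is $u'=u^{\gamma/\gamma'}$ on the core and $u'+\frac12\operatorname{dist}(x,W)^\beta$ outside $W$.

In problem $+$ we have $u\le u'\le1/2$, so the smoothness and margin conditions still hold. Also $\varepsilon=(u')^{\gamma'}$, so this problem belongs to $\Pi(0,n,1,1,\gamma')$.

Let $e_\pm$ be the probability, in problem $\pm$, that $\hat f$ predicts $-1$ at an independent uniform point of the core. The risk in problem $+$ is at least $qu'e_+$, and
$$qu'\asymp h^{d+\beta\gamma/\gamma'}\gtrsim n^{-\phi(\gamma)} .$$
The hypothesis of the theorem therefore gives $e_+\lesssim n^{-\delta}$.

Under problem $+$, the likelihood ratio of the two sample laws has second moment
$$\Big(1+\frac{4q\varepsilon^2}{1-\varepsilon^2}\Big)^n\le e^{8nq\varepsilon^2}\le n^{\delta/2}.$$
By the Cauchy–Schwarz inequality, $e_-^2\le n^{\delta/2}e_+\to0$. The risk in problem $-$ is thus at least
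$$qu(1-e_-)\gtrsim h^{d+\beta}\asymp\Big(\frac{\log n}{n}\Big)^{\frac{\beta(1+\alpha)}{d+2\beta\gamma}}.\qquad∎$$
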